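# Invariance through a Vanishing Regularizer: The Implicit Bias of Loss Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmented loss invariant regularization (DAIR) adds the penalty $\lambda(\sqrt{\ell}-\sqrt{\tilde\ell})^2$ to the losses of an example and its augmentation. On separable data this penalty vanishes together with the loss. We ask whether it has any lasting effect. For norm-constrained global minimizers it has none: at every $\lambda$ they tend to the max-margin classifier of plain data augmentation. Gradient descent behaves differently, even for linear logistic regression. We prove that, once the loss is small, it converges in direction to a max-margin classifier under *exact* equal-loss constraints on a subset of the pairs. Each constraint can carry a multiplier of at most $\kappa=(1+2\lambda)/\sqrt{1+4\lambda}$ times the weight of its pair. This constant is sharp, and for almost every dataset the condition describes exactly the possible limits. We also give a necessary and sufficient condition for gradient descent from the origin to reach the fully invariant max-margin classifier at finite $\lambda$. For generic spurious features, it holds if and only if their number is at most the number of support vectors of the core features. The necessary condition on limits extends to homogeneous neural networks.

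## 1 Introduction

Classifiers are often trained long after they fit their training set. A robustness method should therefore be judged in part by the effect it retains as the training loss tends to zero.

**Loss consistency.** Huang et al. (2021) introduced DAIR, which improves on data augmented empirical risk minimization (DA-ERM) by penalizing the gap between the losses of paired examples. They prove that its square-root variant, DAIR-SQ, removes spurious features from linear regression as $\lambda\to\infty$. They also bound the penalty at a minimizer and give a stationarity rate for logistic regression with bounded parameters. Yang et al. (2023) prove statistical advantages for minimizers of consistency-regularized objectives. These results do not identify what gradient descent learns on separable data, where there is no minimizer and the parameters diverge.

**Implicit bias.** Existing theory suggests that nothing of the penalty should remain. Gradient descent on logistic loss converges to the max-margin direction (Soudry et al., 2018). For general convex decreasing losses it follows the path of norm-constrained minimizers (Ji et al., 2020), and on homogeneous networks it approaches KKT points of the margin problem (Lyu & Li, 2020). Importance weights do not change the limit (Byrd & Lipton, 2019; Xu et al., 2021), and neither does a broad class of dynamic reweightings (Zhai et al., 2023). In some high-dimensional models interpolation rules out invariance altogether (Wald et al., 2023). The limit can be moved by changing the exponential decay rates of the losses (Kini et al., 2021), but DAIR-SQ stays within a constant factor of DA-ERM.

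In this paper, we show that DAIR-SQ does move the limit, and we determine how. Its objective is non-convex, and gradient descent can remain forever in a suboptimal valley where paired margins are held together. Thus a smooth penalty of finite strength enforces exact constraints in the limit, and it does so only because training misses the global optimum. Section 2 explains the mechanism. Section 3 classifies the limits, Section 4 treats training from the origin, and Section 5 treats networks. Proofs are in the appendix.

## 2 DAIR-SQ on separable data

Consider $n$ pairs $(x_i,y_i),(\tilde x_i,\tilde y_i)$ in $\mathbb R^d\times\{\pm1\}$. The two labels may differ, so covariant augmentation is included. Define the signed examples and their midpoints and half-differences by
$$p_i=y_ix_i,\qquad \tilde p_i=\tilde y_i\tilde x_i,\qquad u_i=\tfrac12(p_i+\tilde p_i),\qquad v_i=\tfrac12(p_i-\tilde p_i).$$
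We assume that the $2n$ examples are linearly separable and have norm at most $D$. The margins of pair $i$ under $\theta$ are $U_i\pm V_i$, where $U_i=\langle\theta,u_i\rangle$ and $V_i=\langle\theta,v_i\rangle$.

Unless specified, $\ell(m)$ is either $\log(1+e^{-m})$ or $e^{-m}$. For $\lambda>0$ the objective is $F(\theta)=\sum_i f(U_i,V_i)$, where
$$f(U,V)=\underbrace{\tfrac12\ell(U+V)+\tfrac12\ell(U-V)}_{f^0}+\underbrace{\lambda\Big(\sqrt{\ell(U+V)}-\sqrt{\ell(U-V)}\Big)^2}_{P}.\tag{DAIR-SQ}$$

We study gradient descent, $\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)$. Appendix A shows that $\|\nabla\log F\|^2$ and $\|\nabla^2\log F\|$ are bounded by a constant $L=L(\lambda,D)$. Fix such a constant with $L\ge1+\lambda D^2$, and call $\eta$ *admissible* if $\eta F(\theta_0)\le 1/(2L)$.

Two classifiers serve as references:
$$w_{\rm DA}=\arg\min\{\|w\|:\langle w,p_i\rangle\ge1,\ \langle w,\tilde p_i\rangle\ge1\ \ \forall i\},$$
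$$w_{\rm inv}=\arg\min\{\|w\|:\langle w,u_i\rangle\ge1,\ \langle w,v_i\rangle=0\ \ \forall i\}.$$
The first gives the limit direction of DA-ERM. The second, when feasible, is the max-margin classifier among those with equal losses on every pair.

### 2.1 Why might the regularizer have no effect?

Since $f^0\le f\le(1+2\lambda)f^0$, the argument of Rosset et al. (2004) applies.

**Proposition 1.** *Let $\theta_R$ minimize $F$ over $\|\theta\|\le R$. For every $\lambda$, we have $\theta_R/R\to w_{\rm DA}/\|w_{\rm DA}\|$ as $R\to\infty$.*

### 2.2 Why does it have one?

For the exponential loss,
$$\log f=-U+g(V),\qquad g(V):=\log\big((1+2\lambda)\cosh V-2\lambda\big).$$
The slope $g'(V)$ measures how strongly a pair resists a gap between its margins. It tends to $\pm1$ at infinity, as for DA-ERM. On the way it overshoots to
$$\kappa:=\max_V|g'(V)|=\frac{1+2\lambda}{\sqrt{1+4\lambda}}>1.$$
This resembles static and kinetic friction. A pair whose margins are close withstands a force up to $\kappa$, while a pair whose margins have separated resists with force $1$. For $K\ge1$, we have $\kappa\ge K$ exactly when
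$$\lambda\ \ge\ \lambda(K):=\tfrac12\big(K^2-1+K\sqrt{K^2-1}\big).$$

**Toy example: a weakened spurious feature.** We adapt the regression example of Huang et al. (2021, Appendix A) to classification. The training inputs are $(x_i,\,s=y_i)$ and their augmentations are $(x_i,\,s=ay_i)$, with $0<a<1$ and unchanged labels. The core data $(x_i,y_i)$ are separable, with max-margin unit vector $\hat w$ and margin $\gamma_0$.

**Proposition 2.** *Run gradient descent from the origin on this example, with exponential loss and any admissible step size. If*
$$\lambda\ge\frac{\sqrt a}{(1-\sqrt a)^2},$$
*the spurious weight stays bounded and the limit direction is $(\hat w,0)$. Otherwise the limit direction is that of $(\gamma_0\hat w,a)$, the same as for DA-ERM.*

For $a=1/2$ the threshold is $4+3\sqrt2\approx8.24$. Suppose the correlation is reversed at test time, so that $s=-y$. Below the threshold, the limit misclassifies every test point with $\|x\|<a/\gamma_0$. At or above it, the limit is unaffected by the shift. No nonnegative reweighting can achieve this, because every signed example has spurious coordinate at least $a$.

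## 3 Which classifiers can DAIR-SQ converge to?

Let $w$ have smallest margin $1$. An example is *active* if its margin equals $1$. A pair is *active* if at least one of its examples is, and *tied* if both are.

**Definition 3 (Balance).** For $K\ge1$, such a vector $w$ is *$K$-balanced* if
$$\frac{w}{\|w\|^2}=\sum_{i\ \rm active}\pi_i\,(u_i+\rho_iv_i)\tag{Balance}$$
for a probability vector $\pi$, with $|\rho_i|\le K$ on tied pairs and $\rho_i=-\operatorname{sgn}\langle w,v_i\rangle$ on the other active pairs. It is *regular* if its active examples, listed with multiplicity, are linearly independent and $\pi_i>0$ for every active pair.

By the KKT conditions, a balanced point is the max-margin classifier subject to $\langle w,v_i\rangle=0$ on its tied pairs. It equals $w_{\rm DA}$ if $K=1$ or no pair is tied. It equals $w_{\rm inv}$ if it is orthogonal to every $v_i$.

When $|\rho_i|>1$, one example of the pair has negative weight. Risk extrapolation (Krueger et al., 2021) introduces negative weights by design. Here they arise from the dynamics.

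**Theorem 4.** *There is $\varepsilon_\lambda>0$, depending only on $\lambda$, with the following property. If $\eta$ is admissible and $F(\theta_t)\le\varepsilon_\lambda$ for some $t$, then $F(\theta_t)\to0$ and $\theta_t/\log t$ converges to a $\kappa$-balanced point. There are finitely many such points.*

The constant $\kappa$ cannot be reduced.

**Theorem 5.** *Let $w$ be a regular balanced point with $|\rho_i|<\kappa$ on its tied pairs. For every $\eta>0$ there is a nonempty open set of initial points for which $\eta$ is admissible and*
$$\theta_t=w\log t+O(\sqrt{\log t}).$$

**Corollary 6.** *Fix $\lambda>0$. For Lebesgue-almost every separable dataset, the limits of $\theta_t/\log t$ over admissible runs with vanishing loss are exactly the $\kappa$-balanced points, and each attracts an open set. Some datasets of $n$ pairs have $2^n$ distinct limits that each attract an open set.*

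Together with Proposition 1, this shows that the agreement between gradient descent and the regularization path (Ji et al., 2020) fails for DAIR-SQ at every $\lambda>0$, although the model is linear and $\ell$ is convex.

## 4 When is the invariant classifier reached?

Suppose that $w_{\rm inv}$ exists. Let $K^\star$ be the smallest $K\ge1$ for which it is $K$-balanced, with $K^\star=\infty$ if there is none.

Equivalently, $K^\star$ is the smallest $K\geq 1$ for which $w_{\rm inv}$ is the ordinary max-margin classifier of the stretched data $\{u_i\pm Kv_i\}$. It measures how much stronger the augmentation would have to be for DA-ERM to become invariant. The next theorem needs no regularity assumption.

**Theorem 7.** *The following are equivalent.*

1. *$K^\star<\infty$.*
2. *For some $\lambda$, some admissible run with vanishing loss converges in direction to $w_{\rm inv}$.*
3. *There is $\lambda_0<\infty$ such that, for every $\lambda\ge\lambda_0$ and every admissible $\eta$, gradient descent from the origin satisfies $\theta_t=w_{\rm inv}\log t+O(\sqrt{\log t})$.*

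*Every $\lambda$ in statement 2 satisfies $\lambda\ge\lambda(K^\star)\ge (K^\star)^2-1$. For the exponential loss one may take*
$$\lambda_0=(K^\star)^2(8n)^{1/\pi_{\min}},$$
*where $\pi_{\min}$ is the least positive weight in a $K^\star$-balance of $w_{\rm inv}$.*

Only active pairs appear in (Balance). This limits how much invariance can be obtained, however large $\lambda$ is.

**Corollary 8.** *Let $p_i=(c_i,s_i)$ and $\tilde p_i=(c_i,\tilde s_i)$, where the spurious parts $s_i,\tilde s_i\in\mathbb R^k$ have a joint density and $k\le n$. Suppose the fixed core data $c_i$ are separable and have exactly $\sigma$ active examples, which are linearly independent and have positive multipliers. Almost surely:*

- *If $k\le\sigma$, then for all large $\lambda$, admissible gradient descent from the origin converges in direction to the core max-margin classifier.*
- *If $k>\sigma$, then for every $\lambda$, every admissible run with vanishing loss has a limit with nonzero spurious part.*

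## 5 Homogeneous neural networks

Now let the margins $m_i(\theta),\tilde m_i(\theta)$ be locally Lipschitz, semialgebraic and positively homogeneous of degree $h\ge1$. This includes ReLU networks without biases. Regard $f$ as a function of the two margins. A *gradient flow* is a locally absolutely continuous curve satisfying, for almost every $t$,
$$\dot\theta=-\sum_i\big(\partial_mf\cdot\xi_i+\partial_{\tilde m}f\cdot\tilde\xi_i\big),\qquad \xi_i\in\partial m_i(\theta),\quad\tilde\xi_i\in\partial\tilde m_i(\theta),$$
where $\partial m_i$ and $\partial\tilde m_i$ are Clarke subdifferentials.

**Theorem 9.** *If $F\to0$ along a gradient flow, then every limit point $\hat\theta$ of $\theta/\|\theta\|$ has smallest margin $\gamma>0$ and satisfies*
$$h\gamma\,\hat\theta=\sum_i\pi_i\Big(\frac{1+\rho_i}{2}\,\xi_i+\frac{1-\rho_i}{2}\,\tilde\xi_i\Big)$$
*for some subgradients $\xi_i,\tilde\xi_i$ at $\hat\theta$. Here $\pi$ is a probability vector on the pairs attaining margin $\gamma$, all $|\rho_i|\le\kappa$, and $\rho_i=-\operatorname{sgn}(m_i(\hat\theta)-\tilde m_i(\hat\theta))$ whenever the two margins differ.*

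## 6 Conclusion

On separable data, DAIR-SQ leaves the limiting direction of global minimizers unchanged and creates new limits for gradient descent. These limits satisfy exact equal-loss constraints, and a single constant $\kappa\sim\sqrt\lambda$ determines which of them occur. This gives a precise form, for classification, to the observation of Huang et al. (2021) that DAIR can succeed with augmentations too weak for DA-ERM.

## 7 Limitations & Broader Impact

The results are asymptotic and concern binary classification with a fixed set of pairs and full gradients. We report no experiments.

For training from the origin, the exact threshold is proved only in Proposition 2. In general the two bounds in Theorem 7 differ, and $\lambda_0$ is not explicit for the logistic loss. For networks we prove only the necessary condition.

Invariance here refers to the differences $v_i$ seen in training. It gives no guarantee of robustness or fairness under other shifts.

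# Appendix

Appendix A collects estimates on the objective and on gradient descent. Appendix B proves the results of the main text.

The proofs of Theorems 4 and 9 adapt the smoothed-margin method of Lyu & Li (2020). The potential in Lemma 12 is related to the duality gap used by Ji & Telgarsky (2021) for convex losses. Here it is used to show that a trajectory cannot cross a non-convex barrier.

Unless stated otherwise, constants may depend on the data and on $\lambda$. A subscript $i$ denotes evaluation at $(U_i,V_i)$, and a subscript $t$ denotes evaluation at $\theta_t$.

## A Basic estimates

### A.1 The loss of one pair

The function $g$ is even and satisfies $g(V)\ge\log(1+\lambda V^2)$. With $c_\lambda=2\lambda/(1+2\lambda)$,
$$g'(V)=\frac{\sinh V}{\cosh V-c_\lambda},\qquad g''(V)=\frac{1-c_\lambda\cosh V}{(\cosh V-c_\lambda)^2}.$$
Define $\bar V>0$ by $\cosh \bar V=1/c_\lambda$. Then $g$ is strictly convex on $[-\bar V,\bar V]$, and
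$$\max|g'|=g'(\bar V)=(1-c_\lambda^2)^{-1/2}=\kappa.$$
With $g_\infty=\log(\lambda+\frac12)$,
$$g(V)=|V|+g_\infty+O(e^{-|V|}),\qquad g'(V)=\operatorname{sgn}V+O(e^{-|V|}).\tag{1}$$
In particular $g''$ and $g(V)-Vg'(V)$ are bounded.

Put $\varphi=\log f$ and $\varphi^{\exp}=-U+g(V)$. Let
$$q(x)=\frac{1-e^{-x}}{x}=\int_0^1e^{-xy}\,dy.$$
For $x\ge0$, this function is decreasing, with $e^{-x/2}\le q(x)\le1$ and $|q'(x)|\le\frac12$.

**Lemma 10.** *For both losses:*

*(a) $0\le\varphi^{\exp}-\varphi\le4f$.*

*(b) $q(2f)f^0\le-\partial_Uf^0\le f^0$, $\ |\partial_UP|\le P$, and $-\partial_U\varphi\ge1-4f$.*

*(c) $\nabla\varphi$ and $\nabla^2\varphi$ are bounded, and $\nabla\varphi=\nabla\varphi^{\exp}+O(f)$. There is $B\ge0$ such that $|U\partial_U\varphi+V\partial_V\varphi-\varphi|\le B$ whenever $f\le1$. These constants depend only on $\lambda$.*

*Proof.* For the exponential loss $\varphi=\varphi^{\exp}$, and the claims follow from the properties of $g$.

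For the logistic loss, $\ell'=-\ell q(\ell)$ and $e^{-m}=e^\ell-1\in[\ell,\ell e^\ell]$. Also $\ell\le2f$ on the interval between the two margins.

(a) Both $\ell/e^{-m}$ and $-(\sqrt\ell)'/(\frac12e^{-m/2})$ lie in $[e^{-\ell},1]$. Integrate the second bound between the two margins. It follows that $f^0$ and $P$ each lie between $e^{-4f}$ and $1$ times their values for the exponential loss.

(b) The first claim follows from $\ell'=-\ell q(\ell)$. Let $\psi(r)=rq(r^2)$, and let $r,\tilde r$ be the square roots of the two losses. Then
$$-\partial_UP=\lambda(r-\tilde r)\big(\psi(r)-\psi(\tilde r)\big)=P\,\psi'(\sqrt x)$$
for some $x\le2f$. Here $\psi'(\sqrt x)=2e^{-x}-q(x)$ lies in $[-1,1]$ and is at least $1-2x$. Together with $q(2f)\ge1-f$, this gives the other two claims.

(c) In margin coordinates, $\varphi(m,\tilde m)=\varphi^{\exp}(\mu(m),\mu(\tilde m))$, where $\mu=-\log\ell$. We have
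$$0\le\mu(m)-m\le\ell,\qquad \mu'=q(\ell)\in(0,1],\qquad 1-\mu'\le\ell/2,\qquad|\mu''|\le\tfrac12.$$
The chain rule gives the derivative bounds. For the last claim, note that $|m\mu'-\mu|\le|m|\ell/2+\ell$ is bounded when $\ell\le2$. The claim therefore reduces to the same claim for $\varphi^{\exp}$, where the expression equals $Vg'(V)-g(V)$. ∎

### A.2 The full objective

Write $M=-\log F$, $\zeta=\nabla M$ and $\omega_i=f_i/F$. Then $\zeta=-\sum_i\omega_i\nabla_\theta\varphi_i$. The Hessian of $\log F$ is the $\omega$-mean of $\nabla^2_\theta\varphi_i$ plus the $\omega$-covariance of $\nabla_\theta\varphi_i$. Lemma 10(c) therefore supplies the constant $L$, and gives
$$\zeta=\sum_i\omega_i\big(u_i-g'(V_i)v_i\big)+O(F).\tag{2}$$

Let $m_{\min}=\min_i(U_i-|V_i|)$. By (1) and Lemma 10(a), $F=O(e^{-m_{\min}})$. Whenever $F\le1$, we also have
$$M=m_{\min}+O(1),\qquad M-B\le\langle\theta,\zeta\rangle\le M+B+\log n.\tag{3}$$
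The second statement uses Lemma 10(c) and $-\sum_i\omega_i\varphi_i=M+H(\omega)$, where $H$ denotes entropy.

Gradient descent reads $\theta_{t+1}=\theta_t+\eta_t\zeta_t$ with $\eta_t=\eta F_t$. Put $e_t=\eta_t^2\|\zeta_t\|^2$.

**Lemma 11.** *If $\eta$ is admissible, then*
$$\big|M_{t+1}-M_t-\eta_t\|\zeta_t\|^2\big|\le\tfrac L2e_t,\qquad F_t-F_{t+1}\ge\tfrac\eta2\|\nabla F_t\|^2,\qquad\sum_{t\ge t_0}e_t\le2\eta_{t_0}.$$
*If moreover $\liminf\|\zeta_t\|>0$, then $M_t=\log t+O(1)$.*

*Proof.* The first inequality is Taylor's theorem. Suppose inductively that $\eta_t\le1/(2L)$, and put $x=\eta_t\|\zeta_t\|^2\le\frac12$. Then $M_{t+1}-M_t\in[\frac34x,\frac54x]$. Since $1-e^{-3x/4}\ge x/2$, the second inequality holds, and $\eta_{t+1}\le\eta_t$.

Multiplying the second inequality by $\eta$ and summing gives the third. Finally, $1/F_{t+1}-1/F_t$ is within constant factors of $\eta\|\zeta_t\|^2$, which gives the last claim. ∎

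### A.3 A potential function

Fix $w\ne0$. Let $Q$ be the orthogonal projection onto $w^\perp$, and define
$$\tau(\theta)=\frac{\langle w,\theta\rangle}{\|w\|^2},\qquad\Lambda(\theta)=\log F(\theta)+\tau(\theta).$$

Suppose $w$ satisfies (Balance). Jensen's inequality gives $\log F\ge H(\pi)+\sum_i\pi_i\varphi_i$, and $\tau=\sum_i\pi_i(U_i+\rho_iV_i)$. Hence, by Lemma 10(a),
$$\Lambda(\theta)\ge H(\pi)+\sum_i\pi_i\big(g(V_i)+\rho_iV_i\big)-4F(\theta).\tag{4}$$
The term $4F$ can be omitted for the exponential loss.

**Lemma 12.** *Let $\eta$ be admissible. Suppose $\langle w,\zeta_t\rangle\ge1-\epsilon_t$ with $\epsilon_t\in[0,\frac12]$ for $t_0\le t<T$. Then $\tau_t$ increases on $[t_0,T]$, and*
$$\Lambda_T+\frac{\|Q(\theta_T-\theta_{t_0})\|^2}{2\|w\|^2(\tau_T-\tau_{t_0})}\le\Lambda_{t_0}+L\eta_{t_0}+\sum_{t=t_0}^{T-1}\epsilon_t(\tau_{t+1}-\tau_t).\tag{5}$$
*If the hypothesis holds for all $T$, the right side of (5) is bounded, and $\Lambda_t$ is bounded below, then $\theta_t=w\log t+O(\sqrt{\log t})$.*

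*Proof.* We have $\tau_{t+1}-\tau_t=\eta_t\langle w,\zeta_t\rangle/\|w\|^2\ge\eta_t/(2\|w\|^2)$. Split $\zeta_t$ along $w$ and $w^\perp$ in the first inequality of Lemma 11. This gives
$$\Lambda_{t+1}-\Lambda_t\le-\eta_t\|Q\zeta_t\|^2+\big(1-\langle w,\zeta_t\rangle\big)(\tau_{t+1}-\tau_t)+\tfrac L2e_t.$$
By Cauchy–Schwarz,
$$\|Q(\theta_T-\theta_{t_0})\|^2\le\Big(\sum\eta_t\Big)\sum\eta_t\|Q\zeta_t\|^2\le2\|w\|^2(\tau_T-\tau_{t_0})\sum\eta_t\|Q\zeta_t\|^2.$$
Summing the first display and applying the second proves (5).

For the last claim, $\|\zeta_t\|\ge1/(2\|w\|)$, so $M_t=\log t+O(1)$. Since $\Lambda_t$ is bounded, $\tau_t=\log t+O(1)$. Then (5) gives $\|Q\theta_t\|^2=O(\log t)$. ∎

## B Proofs

### B.1 Proof of the limit of global minimizers (Proposition 1)

Compare $\theta_R$ with $Rw_{\rm DA}/\|w_{\rm DA}\|$. For large $R$, (3) gives $m_{\min}(\theta_R)\ge R/\|w_{\rm DA}\|-O(1)$. Every limit point of $\theta_R/R$ therefore lies in the unit ball and has margin at least $1/\|w_{\rm DA}\|$. The only such vector is $w_{\rm DA}/\|w_{\rm DA}\|$. ∎

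### B.2 Proof of convergence to a balanced point (Theorem 4)

Take $\varepsilon_\lambda=e^{-B-1}$ and discard the iterates before $F\le\varepsilon_\lambda$. Put
$$N_t=\|\theta_t\|,\qquad\hat\theta_t=\theta_t/N_t,\qquad\nu_t=\langle\theta_t,\zeta_t\rangle,\qquad\bar M_t=M_t-B.$$
By (3), $1\le\bar M_t\le\nu_t\le\sqrt LN_t$. Also $N_{t+1}^2=N_t^2+2\eta_t\nu_t+e_t$.

*Step 1: the loss vanishes.* Suppose $M_t$ is bounded. Then $\eta_t$ is bounded below, so $\sum\|\zeta_t\|^2<\infty$ by Lemma 11. Also $\nu_t$ is bounded, so $N_t^2=O(t)$. These facts contradict $\|\zeta_t\|\ge1/N_t$. Hence $M_t\to\infty$ and $N_t\to\infty$.

*Step 2: the normalized margin converges.* Lemma 11 and the inequalities $x-x^2/2\le\log(1+x)\le x$ for $x\geq0$ give
$$\log\frac{\bar M_{t+1}}{\bar M_t}\ge\frac{\eta_t\|\zeta_t\|^2}{\nu_t}-Le_t,\qquad\log\frac{N_{t+1}}{N_t}\le\frac{\eta_t\nu_t}{N_t^2}+\frac L2e_t.$$
Let $\zeta_t^\perp$ be the component of $\zeta_t$ orthogonal to $\theta_t$. Subtracting,
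$$\log\frac{\bar M_{t+1}}{N_{t+1}}-\log\frac{\bar M_t}{N_t}\ge\frac{\eta_t\|\zeta_t^\perp\|^2}{\nu_t}-2Le_t.$$
The errors $e_t$ are summable and $\bar M_t/N_t\le\sqrt L$. So $\bar M_t/N_t$ converges to some $\gamma>0$, and the first term on the right is summable. By (3), $\nu_t/N_t\to\gamma$ and $m_{\min}(\hat\theta_t)\to\gamma$.

With $\delta_t=\eta_t/N_t$, we obtain
$$\sum_t\delta_t\|\zeta_t^\perp\|^2<\infty,\qquad\sum_t\delta_t=\infty,\qquad\|\hat\theta_{t+1}-\hat\theta_t\|\le\delta_t\|\zeta_t^\perp\|.\tag{6}$$
The second statement holds because $\log(N_{t+1}/N_t)\le\sqrt L\,\delta_t$. The third holds because $\nu_t>0$, so the angle between consecutive iterates has tangent at most $\delta_t\|\zeta_t^\perp\|$.

*Step 3: every limit point $\hat\theta$ of $\hat\theta_t$ is approached along a subsequence with $\zeta_t^\perp\to0$.* Otherwise there is $\epsilon>0$ such that $\|\zeta_t^\perp\|\ge\epsilon$ at all late times with $\|\hat\theta_t-\hat\theta\|\le\epsilon$. By (6), both $\delta_t$ and $\delta_t\|\zeta_t^\perp\|$ are summable over those times. After a sufficiently late visit within $\epsilon/2$ of $\hat\theta$, the sequence therefore never leaves the $\epsilon$-ball. Then $\sum_t\delta_t<\infty$, contradicting (6).

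*Step 4: limit points are balanced.* Put $w=\hat\theta/\gamma$, which has smallest margin $1$. Along the subsequence of Step 3, $\zeta_t\to\gamma\hat\theta=w/\|w\|^2$. Refine the subsequence so that $\omega_i\to\pi_i$ and $-g'(V_i)\to\rho_i\in[-\kappa,\kappa]$.

Since $\log\omega_i=m_{\min}-(U_i-|V_i|)+O(1)$, inactive pairs have $\pi_i=0$. If $\langle w,v_i\rangle\ne0$, then $V_i$ diverges with that sign, and (1) gives $\rho_i=-\operatorname{sgn}\langle w,v_i\rangle$. Passing to the limit in (2) yields (Balance).

*Step 5: the limit is unique.* A balanced point lies in the span of its active examples and has inner product $1$ with each. It is therefore determined by its active set, so there are finitely many balanced points.

Thus $\hat\theta_t$ has finitely many limit points. Its increments tend to zero, so it converges. Finally $\|\zeta_t\|\ge\nu_t/N_t\to\gamma$, and Lemma 11 gives $\gamma N_t\sim M_t\sim\log t$. Hence $\theta_t/\log t\to w$. ∎

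### B.3 Proof of attraction (Theorem 5)

*The barrier.* For a tied pair, let $G_i(V)=g(V)+\rho_iV$. Since $|\rho_i|<\kappa$, this function has a critical point $b_i\in(-\bar V,\bar V)$, near which it is strictly convex. Choose $\delta,\Delta>0$ so that, for every tied pair, $\pi_i(G_i(V)-G_i(b_i))$ is nonnegative for $|V-b_i|\le2\delta$ and at least $\Delta$ for $\delta\le|V-b_i|\le2\delta$. If no pair is tied, take $\Delta=1$. Set
$$\Lambda^\star=H(\pi)+\sum_{i\ \rm tied}\pi_iG_i(b_i)+\sum_{i\ \rm active,\ untied}\pi_ig_\infty.$$

*Estimates in a cone.* Let $\mathcal C_\beta=\{\theta:\|Q\theta\|\le\beta\tau(\theta)\}$. Fix $\beta>0$ such that $4\beta D\le1$ and $4\beta D\le|\langle w,v_i\rangle|$ whenever $\langle w,v_i\rangle\ne0$.

On $\mathcal C_{2\beta}$ all margins are at least $\tau/2$. If $\langle w,v_i\rangle\ne0$, then $V_i$ has the same sign and $|V_i|\ge\tau|\langle w,v_i\rangle|/2$. By (1), (2) and (4), there are $C,c>0$ such that on $\mathcal C_{2\beta}$,
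$$\langle w,\zeta\rangle\ge1-Ce^{-c\tau},\qquad\Lambda\ge\Lambda^\star+\sum_{i\ \rm tied}\pi_i\big(G_i(V_i)-G_i(b_i)\big)-Ce^{-c\tau}.\tag{7}$$

*The initial set.* By regularity there is a vector $\vartheta$ such that:

- $\langle\vartheta,v_i\rangle=b_i$ and $\langle\vartheta,u_i\rangle=g(b_i)-\log\pi_i$ on tied pairs;
- $\langle\vartheta,u_i+\rho_iv_i\rangle=g_\infty-\log\pi_i$ on the other active pairs.

Along $\theta=xw+\vartheta$ with $x\to\infty$, the quantity $e^xf_i$ tends to $\pi_i$ on active pairs and to $0$ on the rest. Hence $\Lambda\to\tau(\vartheta)$, which equals $\Lambda^\star$ by (Balance). So for every $A$ the open set
$$\mathcal O_A=\Big\{\theta:\ \tau>A,\ \ \|Q\theta\|<\tfrac\beta2\tau,\ \ \Lambda<\Lambda^\star+\tfrac\Delta4,\ \ |V_i-b_i|<\delta\text{ on tied pairs}\Big\}$$
is nonempty. As $A\to\infty$, $F$ tends to zero uniformly on $\mathcal O_A$. Thus $\eta$ becomes admissible, and the bound $\eta_0\sqrt L$ on all step lengths tends to zero.

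*No escape.* Take $A$ large and $\theta_0\in\mathcal O_A$. Suppose $T$ is the first time at which $\theta_T\notin\mathcal C_\beta$ or some tied pair has $|V_i-b_i|\ge\delta$. The steps are short, so at time $T$ we still have $\theta_T\in\mathcal C_{2\beta}$ and $|V_i-b_i|\le2\delta$ on tied pairs.

Apply Lemma 12 with $t_0=0$ and $\epsilon_t=Ce^{-c\tau_t}$. The increments of $\tau_t$ are at most $1$, so the sum in (5) is $O(e^{-cA})$. For large $A$, the right side of (5) is therefore at most $\Lambda^\star+\Delta/2$.

If a tied pair had $|V_i-b_i|\ge\delta$, then (7) would give $\Lambda_T\ge\Lambda^\star+3\Delta/4$, which is impossible. In any case (7) gives $\Lambda_T\ge\Lambda^\star-\Delta/4$. So (5) yields, for large $A$,
$$\|Q\theta_T\|\le\tfrac\beta2\tau_0+\|w\|\sqrt{2\Delta\tau_T}<\beta\tau_T.$$
Neither kind of exit is possible. Thus these estimates hold at all times, and the last part of Lemma 12 completes the proof. ∎

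### B.4 Proof of the generic classification (Corollary 6)

For almost every dataset, any $d$ or fewer examples are linearly independent, and no $d+1$ lie on a common affine hyperplane. The active set $J$ of a balanced point is then independent, and
$$w=\sum_{p\in J}\alpha_pp,\qquad\alpha=\Gamma_J^{-1}\mathbf 1,$$
where $\Gamma_J$ is the Gram matrix.

For an untied active pair with active example $p$, we have $\|w\|^2\pi_i=\alpha_p$. For a tied pair, $\|w\|^2\pi_i=\alpha_{p_i}+\alpha_{\tilde p_i}$ and $\|w\|^2\pi_i\rho_i=\alpha_{p_i}-\alpha_{\tilde p_i}$.

Each degeneracy $\pi_i=0$ or $\rho_i=\pm\kappa$ therefore forces a rational function of the data to vanish. That function is nonzero when $J$ is orthonormal, since then $\alpha=\mathbf 1$. So for almost every dataset, every $\kappa$-balanced point satisfies the hypotheses of Theorem 5. Theorem 4 excludes all other limits.

For the last claim, choose $a\in(0,1)$ with $K=(1+a)/(1-a)<\kappa$. Place $n$ pairs in mutually orthogonal planes, with $p_i=(1,1)$ and $\tilde p_i=(1,a)$ in plane $i$. In each plane let $w$ equal either $(1,0)=u_i-Kv_i$ or $\tilde p_i/(1+a^2)$. The first choice ties the pair, and the second makes only $\tilde p_i$ active. All $2^n$ resulting vectors satisfy the hypotheses of Theorem 5. ∎

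### B.5 Proof of convergence from the origin (Theorem 7)

Statement 3 implies statement 2. By Theorem 4, statement 2 implies that $w_{\rm inv}$ is $\kappa$-balanced. This gives statement 1 and the bound $\lambda\ge\lambda(K^\star)$.

Now assume statement 1. Write $w=w_{\rm inv}$ and $K=K^\star$, fix a $K$-balance $(\pi,\rho)$, and let $S$ be the support of $\pi$. Take $\lambda\ge K^2$. One step changes each $V_i$ by at most $D/(2\sqrt L)\le1/(2K)$.

Consider the set
$$\mathcal S=\{\theta:|V_i|\le1/K\text{ for all }i\in S\}.$$
If the trajectory leaves $\mathcal S$ at time $T$, then $|V_i|\le3/(2K)$ on $S$ at that time. By (4) and $g(V)\ge\log(1+\lambda V^2)$,
$$\Lambda_T\ge\pi_{\min}\log(1+\lambda/K^2)-\tfrac32-4F_T,\tag{8}$$
without the last term for the exponential loss. Inside $\mathcal S$, (4) bounds $\Lambda_t$ from below. Moreover, since $w$ is orthogonal to every $v_i$,
$$\langle w,\zeta\rangle=\sum_i\omega_i\langle w,u_i\rangle(-\partial_U\varphi_i),\qquad\langle w,u_i\rangle\ge1.\tag{9}$$

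**Exponential loss.** Here (9) is at least $1$ everywhere. Lemma 12 with $t_0=0$ and $\epsilon_t=0$ gives $\Lambda_t\le\log n+\frac12$ for all $t$. If $\lambda\ge K^2(8n)^{1/\pi_{\min}}$, this contradicts (8), because $\log8>2$. So the trajectory stays in $\mathcal S$, and Lemma 12 proves statement 3.

**Logistic loss.** We first control the initial phase.

*Claim.* There is $R$, independent of $\lambda$ and $\eta$, such that for all large $\lambda$ and all admissible $\eta$, some iterate satisfies $\|\theta_{t_0}\|\le R$, $F_{t_0}\le\frac18$ and $\theta_{t_0}\in\mathcal S$.

In the proof of the claim, all constants are independent of $\lambda$ and $\eta$. We have $F_0=n\log2$ and $\eta<1$. Choose $A\ge1$ such that
$$\|w\|\sqrt{2F_0/A}\le q(2F_0)/16.$$
Lemma 11 gives $\sum_t\eta\|\nabla F_t\|^2\le2F_0$. Hence some $t_0<\lceil A/\eta\rceil$ has $\|\nabla F_{t_0}\|^2\le2F_0/A$. By Cauchy–Schwarz, $\|\theta_{t_0}\|\le R:=2\sqrt{AF_0}$. We work at this iterate.

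On $[-DR,DR]$, the derivative of $\sqrt\ell$ lies between two negative constants. So both $P_i$ and $V_i\partial_VP_i$ are within constant factors of $\lambda V_i^2$. Since $P_i\le F_0$, we get $V_i=O(\lambda^{-1/2})$, and so $\theta_{t_0}\in\mathcal S$ for large $\lambda$.

Let $\xi$ be the projection of $\theta_{t_0}$ onto the span of all the $v_i$. Then $\|\xi\|=O(\lambda^{-1/2})$, and
$$\langle\nabla F,\xi\rangle=\sum_iV_i\partial_Vf_i+\sum_i\langle\xi,u_i\rangle\partial_Uf_i.$$
The function $f^0$ is even and convex in $V$, so $V\partial_Vf^0\ge0$. Lemma 10(b) gives $|\partial_Uf|\le f$. Therefore
$$\sum_iP_i\le C\sum_iV_i\partial_VP_i\le C\|\xi\|\big(\|\nabla F\|+DF_0\big)=O(\lambda^{-1/2}).$$
Taking the inner product with $w$ instead, and using Lemma 10(b) again,
$$\frac{q(2F_0)}{16}\ge-\langle\nabla F,w\rangle\ge q(2F_0)\sum_if_i^0-D\|w\|\sum_iP_i.$$
Thus $F_{t_0}\le\frac1{16}+O(\lambda^{-1/2})$, which proves the claim.

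For $t\ge t_0$, (9) and Lemma 10(b) allow us to take $\epsilon_t=4F_t\le\frac12$ in Lemma 12. Since $\langle w,\zeta_t\rangle\ge\frac12$, we have $\tau_{t+1}-\tau_t\le2\eta_t\|\zeta_t\|^2$. Hence
$$\sum_{t\ge t_0}\epsilon_t(\tau_{t+1}-\tau_t)\le8\sum_{t\ge t_0}\eta\|\nabla F_t\|^2\le16F_{t_0}\le2.$$
The right side of (5) is therefore at most $R/\|w\|+\frac52$, independently of $\lambda$. For large $\lambda$, (8) rules out an exit from $\mathcal S$ after $t_0$. Lemma 12 proves statement 3. ∎

### B.6 Proof of the bound on spurious dimensions (Corollary 8)

Almost surely any $k$ of the differences $s_i-\tilde s_i$ span $\mathbb R^k$. Hence $w_{\rm inv}$ is the core max-margin classifier padded with zeros.

The core coordinates of (Balance) determine $\pi$, which is deterministic and positive on the $\sigma$ active pairs. The spurious coordinates require
$$\sum_{i\ \rm active}\pi_i(s_i+\tilde s_i)=-\sum_{i\ \rm active}\pi_i\rho_i(s_i-\tilde s_i).$$

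If $k\le\sigma$, this is almost surely solvable for $\rho$. Then $K^\star<\infty$ and Theorem 7 applies.

If $k>\sigma$, the left side and the $\sigma$ differences have a joint density, so they are almost surely linearly independent. Then $K^\star=\infty$. A limit with zero spurious part would be balanced by Theorem 4 and orthogonal to every $v_i$. It would thus equal $w_{\rm inv}$, a contradiction. ∎

### B.7 Proof of the toy threshold (Proposition 2)

Write $\theta=(\theta_x,\theta_s)$, $v=(1-a)/2$, $V=v\theta_s$ and $K=(1+a)/(1-a)$. Then
$$\log F=\log\sum_ie^{-y_i\langle\theta_x,x_i\rangle}-KV+g(V),\qquad V_{t+1}=V_t+\eta_tv^2\big(K-g'(V_t)\big).$$
Here $w_{\rm inv}=(\hat w/\gamma_0,0)$, and (9) gives $\langle w_{\rm inv},\zeta_t\rangle\ge1$. So $F_t\to0$ by Lemma 11, and Theorem 4 supplies a $\kappa$-balanced limit $w$. The stated threshold equals $\lambda(K)$.

Suppose $\kappa\ge K$, and choose $b>0$ with $g'(b)=K$. Since $v^2|g''|\le L$, the update map for $V$ is increasing. It fixes $b$ and sends $0$ to a positive number. Hence $V_t\in[0,b]$ for all $t$. The limit has zero spurious coordinate, so $w=w_{\rm inv}$.

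Suppose $\kappa<K$. If a pair were tied, $w$ would have zero spurious coordinate. The last coordinate of (Balance) would then give $\sum_i\pi_i(K+\rho_i)=0$, which is impossible. So $w=w_{\rm DA}$. Its direction is that of the shortest vector in the convex hull of the signed examples. That hull is $\operatorname{conv}\{y_ix_i\}\times[a,1]$, and its shortest vector is $(\gamma_0\hat w,a)$. ∎

### B.8 Proof for homogeneous networks (Theorem 9)

We use two known facts about a locally Lipschitz function $m$.

- If $m$ is semialgebraic and $\theta(t)$ is locally absolutely continuous, then for almost every $t$, $\frac d{dt}m(\theta)=\langle\xi,\dot\theta\rangle$ for all $\xi\in\partial m(\theta)$ (Davis et al., 2020, Theorem 5.8).
- If $m$ is positively homogeneous of degree $h$, then $\partial m(c\theta)=c^{h-1}\partial m(\theta)$ for $c>0$, and $\langle\xi,\theta\rangle=h\,m(\theta)$ for all $\xi\in\partial m(\theta)$ (Lyu & Li, 2020).

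Put $\zeta=\dot\theta/F$ and keep the notation of Appendix B.2. The first fact gives $\dot M=F\|\zeta\|^2$. The second fact and Lemma 10 give, for large $t$,
$$M=m_{\min}+O(1),\qquad h\bar M\le\nu\le h(M+B+\log n).$$
In particular $N\to\infty$, and $\bar M/N^h$ is eventually positive and bounded. Moreover,
$$\frac d{dt}\log\frac{\bar M}{N^h}=\frac{F\|\zeta\|^2}{\bar M}-\frac{hF\nu}{N^2}\ge\frac{hF\|\zeta^\perp\|^2}{\nu}.$$
So $\bar M/N^h$ and $m_{\min}(\theta/N)$ converge to some $\gamma>0$, and $\nu/N^h\to h\gamma$.

Set $\hat\zeta=\zeta/N^{h-1}$ and $\delta=FN^{h-2}$. Then $\frac d{dt}\log N\sim h\gamma\delta$, and
$$\int^\infty\delta\|\hat\zeta^\perp\|^2dt<\infty,\qquad\int^\infty\delta\,dt=\infty,\qquad\frac d{dt}\frac\theta N=\delta\,\hat\zeta^\perp.$$
These are the continuous versions of (6). Step 3 of Appendix B.2, with integrals in place of sums, gives times at which the flow equation holds, $\theta/N\to\hat\theta$ and $\hat\zeta\to h\gamma\hat\theta$.

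By Lemma 10(c),
$$\hat\zeta=\sum_i\omega_i\Big(\frac{1-g'(V_i)}2\,\frac{\xi_i}{N^{h-1}}+\frac{1+g'(V_i)}2\,\frac{\tilde\xi_i}{N^{h-1}}\Big)+O(F),\qquad V_i=\frac{m_i-\tilde m_i}2.$$
The rescaled vectors are subgradients at $\theta/N$. Clarke subdifferentials are locally bounded and have closed graph, so along a further subsequence these vectors converge to subgradients at $\hat\theta$. The limits of $\omega_i$ and $-g'(V_i)$ have the stated properties by the argument of Step 4. ∎
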